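# Nonlinear Relative Uncertainty Learning: The Principal Subspace Is Nearly Optimal for Log-Concave Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xu's relative uncertainty theory (RUT) rates a linear network by comparing two covariance determinants, and it leads to principal subspace analysis (PSA). We study the corresponding problem for Shannon entropy and nonlinear networks, where the output entropy is measured relative to the network's response to a small white perturbation. For every signal with a log-concave density, we prove that no locally Lipschitz network of finite mean-square gain outperforms linear PSA by more than a universal number of nats per output. The constant does not depend on the input dimension, the number of outputs or the spectrum. Under white Gaussian output noise, nonlinearity is worth at most a universal factor in gain. The proofs use the slicing theorem and the recent Kannan–Lovász–Simonovits theorem. Their main new ingredient is an almost-sure form of reverse water-filling for log-concave laws.

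**Keywords:** Relative uncertainty; Unsupervised neural learning; Principal subspace analysis; Infomax; Log-concave distributions.

## 1 Introduction

An unsupervised network with fewer outputs than inputs has to decide what to keep. Relative uncertainty theory, proposed by Xu [26] and analyzed by Fiori [12], asks it to keep as much uncertainty as possible, after discounting the uncertainty that comes from mere amplification. The amplification is measured by sending a white reference signal through the same connections.

For a linear network $W^Tx$ with $q$ outputs, the theory compares $\det(W^T\Sigma W)$ with $\det(W^TW)$, where $\Sigma$ is the covariance of the signal. The ratio is largest on the principal subspace. Its maximum is the product $\lambda_\star=\lambda_1\cdots\lambda_q$ of the $q$ largest eigenvalues.

Two simplifications lie behind this conclusion. The network is linear, and its uncertainty is computed as though the signal were Gaussian, which entails a loss of information, as noted in [12]. One would like to know whether the principal subspace remains the right answer when both simplifications are removed.

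We show that it does, up to a universal constant per output, for all log-concave signals. This class contains the Gaussian laws, the uniform laws on convex bodies, and invertible linear mixtures of independent Laplace, logistic or exponential sources. For every such signal and every locally Lipschitz $f:\mathbb R^p\to\mathbb R^q$, $q\le p$, with square-integrable Jacobian $Df$, we prove that

$$
h(f(x))\le\frac12\ln\det\!\big(2\pi e\,E[Df\,Df^T]\big)+\frac12\ln(\lambda_1\cdots\lambda_q)+Cq . \tag{1}
$$

Here $h$ is the differential entropy and $C$ is universal. Linear PSA attains the bound up to another universal multiple of $q$. No restriction is placed on the depth or width of the network. Thus a linear rule that uses only second-order statistics solves the nonlinear entropy problem to within a bounded error per output.

Section 2 reviews related work and Section 3 formulates the problem. Section 4 proves two lemmas on conditional covariances. Section 5 combines them into a decomposition theorem and derives (1). Section 6 treats noisy outputs and autoencoders. Section 7 examines the hypotheses, and Section 8 concludes.

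## 2 Generalities on entropy maximization by networks

For Gaussian signals and linear networks, the equivalence between entropy maximization and PSA is classical [6, 18, 24]. For general signals it fails [6]. Bobkov and Madiman [5] showed that a dimension-free comparison between entropy and covariance for log-concave laws is equivalent to the slicing conjecture, which Klartag and Lehec later proved [15]. Their theorem settles our problem for linear networks.

Nonlinear networks raise a different difficulty. Let $x$ be centered Gaussian, let $x_1$ be its first principal component, and let the $j$th output be the normalized Hermite polynomial of degree $j$ in $x_1/\sqrt{\lambda_1}$. The output covariance is $I_q$, while $E[Df\,Df^T]=\mathrm{diag}(j/\lambda_1)$. The ratio of their determinants is

$$
\lambda_1^q/q!\,, \tag{2}
$$

which can exceed $\lambda_\star$ by any factor when $q\ge2$. A second-order criterion then prefers $q$ harmonics of one coordinate to $q$ different coordinates. This effect is well known in slow feature analysis [23] and in self-supervised learning [16].

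Some entropy bounds for nonlinear maps are available. For $q=p$, inequality (1) follows from the change-of-variables formula. Aishwarya and Li [1] proved that a contraction cannot increase the entropy of a signal observed in Gaussian noise, but their comparison is with the whole input and does not account for a bottleneck. The Kannan–Lovász–Simonovits (KLS) conjecture [13], proved in 2026 [4, 2], gives (1) with $\lambda_1^q$ in place of $\lambda_1\cdots\lambda_q$. That bound can be too large by an arbitrary amount per output. Example (2) shows that no estimate of the output covariance alone can repair it.

Our method is to reveal a little information about the signal before estimating the covariance. Decompositions of this kind were developed by Eldan [11] and by El Alaoui and Montanari [9]. They apply to arbitrary laws and control the conditional covariance *on average*. We need control *almost surely*, in all directions at once, at a cost that involves only the leading eigenvalues. Theorem 5 provides this for log-concave laws.

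Three earlier ideas enter the construction. The first lemma uses a comparison of sections in the spirit of Rogers and Shephard [22]. The second uses the principal-direction tree, studied for instance in [25]. Its analysis is a discrete counterpart of the way covariances are tracked through third moments in Eldan's stochastic localization [10].

## 3 General definitions and problem formulation

We use the following conventions.

- The signal $x\in\mathbb R^p$ is centered and has a log-concave density. Its covariance $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$, not necessarily distinct. We put $\lambda_0=\infty$ and $\lambda_{p+1}=0$.
- An orthonormal eigenbasis is fixed. The coordinates of $x$ in this basis are $x_i$, and the first $k$ basis vectors are the columns of $\Phi_k$. We always take $1\le q\le p$.
- A *PSA of order $q$* is a matrix $\Phi_qM$ with $M$ invertible. As in [12], a matrix $W$ with $W^TW=w^2I$, $w\neq0$, is called *pseudo-orthonormal*.
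- The symbols $h$, $H$ and $I(\cdot\,;\cdot)$ denote differential entropy, discrete entropy and mutual information, in nats. A vector without a density has $h=-\infty$. Their standard properties are used freely [8].
- The Frobenius norm is $\|\cdot\|$, and $\ln_+t:=\max(\ln t,0)$. For a positive definite matrix $A$, we put $\Lambda(A):=\sum_i\ln_+\lambda_i(A)$.

**Definition 1 (Network and gain matrix.)** *A network is a locally Lipschitz map $f:\mathbb R^p\to\mathbb R^q$ with $E\|Df(x)\|^2<\infty$. Its gain matrix is*

$$
\Gamma_f:=E\big[Df(x)\,Df(x)^T\big].
$$

Suppose that a white reference $\xi\sim N(0,I_p)$ is added to the signal with small amplitude. The first-order response of the network is $Df(x)\xi$, and $\Gamma_f$ is its covariance. For $f(x)=W^Tx$ we recover Xu's reference covariance $W^TW$.

**Definition 2 (Shannon relative uncertainty.)** *For a network with invertible gain matrix,*

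$$
U(f):=h(f(x))-\frac12\ln\det(2\pi e\,\Gamma_f).
$$

This quantity is unchanged by invertible affine transformations of the output, so no constraint on the size of the weights is needed. We write $U(W)$ for a linear network. If $x$ is Gaussian, $U(W)$ is half the logarithm of $\det(W^T\Sigma W)/\det(W^TW)$.

We rely on three known facts.

**(F1) Elementary properties.** Log-concavity of densities is preserved by products, invertible affine maps, marginals, sections and restriction to convex sets [21]. A log-concave density on the line with unit variance is bounded by $1$ [19, Lemma 5.5].

**(F2) Slicing theorem** [15], in the entropy form of [5]. There is a universal $\kappa>0$ such that every log-concave $u\in\mathbb R^m$ with covariance $A\succ0$ satisfies

$$
\frac12\ln\det(2\pi eA)-\kappa m\le h(u)\le\frac12\ln\det(2\pi eA).
$$

**(F3) KLS theorem** [4]; see also [2]. There is a universal $C_P\ge1$ such that, for every such $u$ and every locally Lipschitz function $g$,

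$$
\mathrm{Var}\,g(u)\le C_P\,E\big[\nabla g(u)^TA\,\nabla g(u)\big].
$$

The theorem is usually stated for $A=I$, and the general form follows by a linear change of variables. In particular, network outputs have finite second moments.

We also use two rearrangement bounds. If a real variable $t$ has a density bounded by $M$, then $\mathrm{Var}\,t\ge1/(12M^2)$ and $E|t-a|\ge1/(4M)$ for every $a$. In both cases the uniform law is extremal.

## 4 Two lemmas on conditional covariances

Conditioning reduces the covariance on average. For a particular value of the conditioning variable, however, the variance may grow in many directions, and these directions depend on the value. The first lemma bounds this growth by the number of observed variables, whatever the dimension of the signal.

**Lemma 3 (Conditioning lemma.)** *Let $(y,z)\in\mathbb R^k\times\mathbb R^p$ have a log-concave density, with $\mathrm{Cov}(y,z)=0$ and $\mathrm{Cov}(z)\preceq I_p$. Put $A(y):=\mathrm{Cov}(z\mid y)$. Then*

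$$
E\,\Lambda\big(A(y)/K_1\big)\le bk,\qquad K_1:=16e^{4\kappa},\quad b:=2\kappa+4\ln2 .
$$

**Proof.** An invertible linear change of $y$ lets us assume $\mathrm{Cov}(y)=I_k$. We fix a log-concave version of the joint density and define all marginals by integrating it. Let $r$ be the density of $y$, and fix a point $y_0$ with $0<r(y_0)<\infty$.

Let $B$ be any $p\times m$ matrix with orthonormal columns. Put $u:=B^Tz$, and let $\rho$ be the density of $(y,u)$. For every $u_0$, log-concavity gives

$$
\sqrt{\rho(y_0,u')\,\rho(y',u_0)}\le\rho\Big(\frac{y_0+y'}2,\frac{u'+u_0}2\Big).
$$

Integrating over $(y',u')$, we obtain

$$
\int\sqrt{\rho(y_0,u')}\,du'\cdot\int\sqrt{\rho(y',u_0)}\,dy'\le2^{k+m}. \tag{3}
$$

By Jensen's inequality, a density $g$ of finite entropy satisfies $2\ln\int\sqrt g\ge h(g)$. Let $r_u$ be the density of $u$. Whenever $r_u(u_0)>0$, inequality (3) therefore implies

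$$
\ln r(y_0)+h(u\mid y=y_0)+\ln r_u(u_0)+h(y\mid u=u_0)\le2(k+m)\ln2 .
$$

We average over $u_0$ with the density $r_u$ and use $h(y\mid u)=h(y,u)-h(u)$. This gives

$$
h(u\mid y=y_0)\le-\ln r(y_0)+2h(u)-h(y,u)+2(k+m)\ln2 . \tag{4}
$$

Put $c:=\frac12\ln(2\pi e)$ and $d:=\frac12\ln\det\mathrm{Cov}(u)\le0$. Since $y$ and $u$ are uncorrelated, (F2) yields

$$
\begin{aligned}
h(u)&\le mc+d,\\
h(y,u)&\ge(k+m)(c-\kappa)+d,\\
h(u\mid y=y_0)&\ge m(c-\kappa)+\tfrac12\ln\det\big(B^TA(y_0)B\big).
\end{aligned}
$$

We substitute these bounds into (4), multiply by two and discard the term $2d\le0$. The result is

$$
\ln\det\big(B^TA(y_0)B\big)-m\ln K_1\le R(y_0):=-2\ln r(y_0)-2kc+bk . \tag{5}
$$

The same argument without the variable $u$ gives $\ln r(y_0)+h(y)\le2k\ln2$. By (F2), this implies $R(y_0)\ge0$, so (5) also holds for $m=0$.

Inequality (5) is valid for every pair $(y_0,B)$, and its right-hand side does not involve $B$. We may thus choose as columns of $B$ the eigenvectors of $A(y_0)$ whose eigenvalues exceed $K_1$. It follows that $\Lambda(A(y_0)/K_1)\le R(y_0)$. Finally,

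$$
E\,R(y)=2h(y)-2kc+bk\le bk. \qquad\square
$$

The second lemma removes the remaining large eigenvalues by bisection. Start with the whole space as a single cell. Whenever the covariance of the law conditioned on a cell has an eigenvalue above a fixed threshold, cut that cell at the median of its first principal component. A cut may create new large eigenvalues, so even the termination of this procedure needs proof.

**Lemma 4 (Bisection lemma.)** *Put $C_0:=49+192C_P$ and $K_2:=16(C_0+1)$. Let $z$ have a log-concave density and covariance $A_0$. Bisection with threshold $K_2$ partitions $\mathbb R^p$, up to a set of probability zero, into at most countably many convex cells. The label $\ell$ of the cell containing $z$ satisfies*

$$
\mathrm{Cov}(z\mid\ell)\preceq K_2I_p\quad\text{almost surely},\qquad H(\ell)\le(K_2\ln2)\,\Lambda(A_0).
$$

**Proof.** We first examine one cut. Let $u$ have the law of $z$ conditioned on the current cell, translated to have mean zero. Let $A$ be its covariance, and let $v$ be a unit eigenvector for its largest eigenvalue $\alpha>K_2$. Write $\varepsilon=\pm1$ for the sign of $v^Tu$ minus its median, and put

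$$
a:=E[\varepsilon u],\qquad S:=E[\varepsilon uu^T].
$$

The two halves are equally likely and have means $\pm a$. Their covariances are

$$
A_\pm=A-aa^T\pm S. \tag{6}
$$

*Step 1: a cut lowers the log-determinant by at most a constant on average.* We denote by a tilde the quantities associated with $\tilde u:=A^{-1/2}u$. The Cauchy–Schwarz inequality gives $|\tilde a|^2=E[\varepsilon\,\tilde a^T\tilde u]\le|\tilde a|$, so $|\tilde a|\le1$. Since $E\varepsilon=0$, the same inequality and (F3) give

$$
\|\tilde S\|^2=E[\varepsilon\,\tilde u^T\tilde S\tilde u]\le\sqrt{\mathrm{Var}(\tilde u^T\tilde S\tilde u)}\le2\sqrt{C_P}\,\|\tilde S\|.
$$

Hence $\|\tilde S\|^2\le4C_P$. Only the quadratic case of (F3), due to Letwin [17], is needed here.

By (F1), the projection of $\tilde u$ on any unit vector has density at most $1$. Conditioned on either half, it has density at most $2$. Therefore $\tilde A_\pm\succeq I_p/48$. For $t\ge1/48$,

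$$
-\ln t\le\frac1t-1=(1-t)+\frac{(1-t)^2}t\le(1-t)+48(1-t)^2 .
$$

We apply this to the eigenvalues of $\tilde A_\pm$ and average over the sign. By (6),

$$
\ln\det A-\frac12\sum_\pm\ln\det A_\pm\le|\tilde a|^2+48\big(|\tilde a|^4+\|\tilde S\|^2\big)\le C_0 . \tag{7}
$$

*Step 2: a potential decreases at every cut.* Define

$$
\chi(t):=\begin{cases}\ln t,&0<t\le1,\\ t-1,&1\le t\le K_2,\\ K_2-1+K_2\ln(t/K_2),&t\ge K_2 .\end{cases}
$$

This function is increasing, concave and continuously differentiable. For positive definite $A$ and $A'$, Klein's inequality reads

$$
\mathrm{tr}\,\chi(A')\le\mathrm{tr}\,\chi(A)+\mathrm{tr}\big[\chi'(A)(A'-A)\big].
$$

It follows by summing the scalar tangent-line inequalities over pairs of eigenvalues, weighted by the squared inner products of the corresponding eigenvectors. Together with (6), it gives

$$
\frac12\sum_\pm\mathrm{tr}\,\chi(A_\pm)\le\mathrm{tr}\,\chi(A)-a^T\chi'(A)a\le\mathrm{tr}\,\chi(A)-\frac{K_2}\alpha(v^Ta)^2 . \tag{8}
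$$

The number $v^Ta$ is the mean absolute deviation of $v^Tu$ from its median. The density of $v^Tu$ is at most $\alpha^{-1/2}$, so $v^Ta\ge\sqrt\alpha/4$. The term subtracted in (8) is thus at least $K_2/16=C_0+1$.

Now define the potential

$$
V(A):=\mathrm{tr}\,\chi(A)-\ln\det A .
$$

Adding (7) and (8), we find

$$
\tfrac12V(A_+)+\tfrac12V(A_-)\le V(A)-1 . \tag{9}
$$

The function $\chi(t)-\ln t$ vanishes for $t\le1$. For $t\ge1$ its derivative is $(\min(t,K_2)-1)/t$. Consequently, for every positive definite $A$,

$$
0\le V(A)\le K_2\,\Lambda(A).
$$

*Step 3: counting the cuts.* Let $T$ be the number of cuts along the branch followed by $z$. Let $A_n$ be the covariance of its cell after $\min(n,T)$ cuts. By (9),

$$
E\,V(A_{n+1})\le E\,V(A_n)-\Pr(T>n).
$$

Summing over $n$ gives $ET\le V(A_0)\le K_2\Lambda(A_0)$. Thus $T$ is almost surely finite, and the stopping rule gives the covariance bound. A terminal cell at depth $n$ has probability $2^{-n}$, so $H(\ell)=(\ln2)\,ET$. $\square$

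## 5 Principal results about nonlinear RUT

For $\tau>0$, let $\Sigma_\tau$ be the matrix with the eigenvectors of $\Sigma$ and the eigenvalues $\min(\lambda_i,\tau)$. For a Gaussian signal, reverse water-filling reduces the covariance to $\Sigma_\tau$ at the price of $\frac12\sum_i\ln_+(\lambda_i/\tau)$ nats [8]. The two lemmas give an almost-sure counterpart for every log-concave signal.

**Theorem 5 (Almost-sure water-filling.)** *Let $x$ have a log-concave density. Let $\tau>0$ and $0\le k\le p$ satisfy $\lambda_{k+1}\le\tau\le\lambda_k$. Define the noisy principal components*

$$
y:=\Phi_k^Tx+\sqrt\tau\,\zeta, \tag{10}
$$

*where $\zeta\sim N(0,I_k)$ is independent of $x$. There is a discrete function $\ell$ of $(x,y)$ with the following properties, where $K:=K_1K_2$ and $c_1:=bK_2\ln2$ are universal.*

1. *Almost surely, the law of $x$ given $(y,\ell)$ has a log-concave density and covariance at most $K\Sigma_\tau$.*
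2. *The information revealed satisfies*

$$
I(x;y)\le\frac12\sum_{i\le k}\ln\frac{2\lambda_i}\tau,\qquad H(\ell\mid y)\le c_1k .
$$

**Proof.** If $k=0$, then $\Sigma_\tau=\Sigma$ and nothing needs to be revealed. Assume $k\ge1$. The Gaussian bound on $h(y)$ gives

$$
I(x;y)\le\frac12\sum_{i\le k}\ln(1+\lambda_i/\tau).
$$

Since $\lambda_i\ge\tau$ for $i\le k$, this proves the first bound in claim 2.

In the eigenbasis, define the normalized residual $z$ by

$$
z_i:=\frac1{\sqrt\tau}\Big(x_i-\frac{\lambda_i}{\lambda_i+\tau}\,y_i\Big)\quad(i\le k),\qquad z_i:=\frac{x_i}{\sqrt{\lambda_i}}\quad(i>k).
$$

The pair $(y,z)$ is an invertible linear image of $(x,\zeta)$, so it has a log-concave density. A direct computation gives $\mathrm{Cov}(y,z)=0$. The covariance of $z$ is diagonal, with entries $\lambda_i/(\lambda_i+\tau)$ for $i\le k$ and $1$ for $i>k$. Hence Lemma 3 applies.

For each value of $y$, apply Lemma 4 to the conditional law of $z/\sqrt{K_1}$, and let $\ell$ be the resulting binary word. We choose eigenvectors by a fixed Borel rule, so that $\ell$ is measurable. The two lemmas give

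$$
H(\ell\mid y)\le(K_2\ln2)\,E\,\Lambda\big(\mathrm{Cov}(z\mid y)/K_1\big)\le c_1k .
$$

Given $(y,\ell)$, the vector $z$ is log-concave with covariance at most $K_1K_2I_p$. Since $x-\Sigma_\tau^{1/2}z$ is a function of $y$, claim 1 follows. $\square$

The total price is optimal up to $O(k)$. Indeed, by (F2), any observation that brings the covariance below $K\Sigma_\tau$ must carry at least $\frac12\sum_{i\le k}\ln(\lambda_i/(K\tau))-\kappa k$ nats about $\Phi_k^Tx$.

We next derive the estimate behind all the remaining results. Let $f$ be a network and let $o:=f(x)+\sigma n$, where $\sigma\ge0$ and $n\sim N(0,I_q)$ is independent of $(x,\zeta)$. Put

$$
\Gamma_{f,\tau}:=E\big[Df\,\Sigma_\tau\,Df^T\big]\preceq\tau\,\Gamma_f,\qquad C_1:=C_PK .
$$

Apply (F3) to each conditional law in Theorem 5 and to each linear combination of the outputs. Averaging gives

$$
E\,\mathrm{Cov}(o\mid y,\ell)\preceq\sigma^2I_q+C_1\Gamma_{f,\tau}.
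$$

Suppose that $h(o)>-\infty$. We have $I(o;y,\ell)\le I(o;y)+H(\ell\mid y)$, and this is finite because $I(o;y)\le I(x;y)$. We may therefore write $h(o)=I(o;y,\ell)+h(o\mid y,\ell)$. The Gaussian bound on conditional entropy and the concavity of $\ln\det$ now yield

$$
h(o)\le I(o;y)+c_1k+\frac12\ln\det\!\big[2\pi e\,(\sigma^2I_q+C_1\Gamma_{f,\tau})\big]. \tag{11}
$$

If $h(o)=-\infty$, inequality (11) holds trivially.

**Theorem 6 (Near-optimality of the principal subspace.)** *Let $x$ have a log-concave density, and put $\lambda_\star:=\lambda_1\cdots\lambda_q$. Let $y$ be given by (10) with $k=q$ and any positive $\tau\in[\lambda_{q+1},\lambda_q]$. There is a universal constant $C_2$ such that:*

1. *Every network with $q$ outputs and invertible gain matrix satisfies*

$$
U(f)+I\big(x;y\mid f(x)\big)\le\frac12\ln\lambda_\star+C_2q . \tag{12}
$$

2. *Every PSA $W$ of order $q$ satisfies $U(W)\ge\frac12\ln\lambda_\star-\kappa q$.*

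*In particular, $0\le\sup_fU(f)-U(W)\le(C_2+\kappa)\,q$.*

**Proof.** We use (11) with $\sigma=0$ and $k=q$. Since $\Gamma_{f,\tau}\preceq\tau\Gamma_f$, it gives

$$
U(f)\le I(f(x);y)+c_1q+\frac q2\ln(C_1\tau).
$$

The output is a function of $x$. By the chain rule and Theorem 5,

$$
I(f(x);y)+I\big(x;y\mid f(x)\big)=I(x;y)\le\frac12\ln\lambda_\star+\frac q2\ln\frac2\tau .
$$

When the two estimates are combined, $\tau$ cancels. This proves (12) with $C_2:=c_1+\frac12\ln(2C_1)$.

For the second claim, affine invariance gives $U(W)=h(\Phi_q^Tx)-\frac q2\ln(2\pi e)$. The vector $\Phi_q^Tx$ is log-concave and its covariance has determinant $\lambda_\star$. The claim follows from (F2). $\square$

This proves (1). If $\Gamma_f$ is singular, (F3) shows that the output lies in a hyperplane, and both sides of (1) equal $-\infty$.

The second term of (12) also shows what a good network must have learned. Suppose that $q<p$, and take $\tau=\lambda_{q+1}$. By (F2), the signal carries at least

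$$
\frac12\sum_{i\le q}\ln\frac{\lambda_i}{\lambda_{q+1}}-\kappa q
$$

nats about $y$, and this amount can be arbitrarily large. If $U(f)\ge U(\Phi_q)-\delta q$, then the output of $f$ retains all but $(C_2+\kappa+\delta)q$ nats of $I(x;y)$. In this sense, every nearly optimal network encodes the principal components down to the resolution of the first discarded eigenvalue. This is an approximate, nonlinear counterpart of the description of maximizers in [12, Theorem 5].

## 6 Networks with noisy outputs

We now add white noise $n\sim N(0,I_q)$ to the outputs, as in Linsker's Infomax model [18]. When the signal is weak, an additive error of order $q$ may exceed all the information transmitted. We therefore prove a comparison that is meaningful at every signal-to-noise ratio.

### 6.1 Comparison with pseudo-orthonormal networks

**Theorem 7 (Nonlinearity is worth a bounded gain factor.)** *Let $x$ have a log-concave density, let $f$ be a network with $q$ outputs, and let $n\sim N(0,I_q)$ be independent of $x$. There are universal constants $C_3$ and $C_4$ such that:*

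1. *If $f$ is $L$-Lipschitz, with $L>0$, then*

$$
I(x;f(x)+n)\le\frac12\sum_{i\le q}\ln(1+C_3L^2\lambda_i)\le I\big(x;\sqrt{C_4}\,L\,\Phi_q^Tx+n\big).
$$

2. *Suppose instead that $\mathrm{tr}\,\Gamma_f\le P$, with $P>0$. Let $m$ be the largest index in $\{1,\dots,q\}$ with $P\lambda_m\ge m$, or let $m=1$ if there is none. Then, with $n'\sim N(0,I_m)$ independent of $x$,*

$$
I(x;f(x)+n)\le\frac12\sum_{i\le m}\ln\Big(1+\frac{C_3P\lambda_i}m\Big)\le I\Big(x;\sqrt{C_4P/m}\;\Phi_m^Tx+n'\Big).
$$

**Proof.** Write $J:=I(x;f(x)+n)$ and put $c_2:=2e^{2c_1}$. We use (11) with $\sigma=1$, the data-processing inequality and the arithmetic–geometric mean inequality. Whenever $\tau>0$ and $\lambda_{k+1}\le\tau\le\lambda_k$, they give

$$
J\le\frac12\sum_{i\le k}\ln\frac{c_2\lambda_i}\tau+\frac q2\ln\Big(1+\frac{C_1}q\,\mathrm{tr}\,\Gamma_{f,\tau}\Big). \tag{13}
$$

The last term is at most $\frac12C_1\mathrm{tr}\,\Gamma_{f,\tau}$. We take $C_3:=c_2e^{2C_1}$.

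*The first inequality of claim 1.* Rescaling the signal, we may assume $L=1$. Almost everywhere, $0\preceq Df^TDf\preceq I_p$, and this matrix has trace at most $q$. Hence

$$
\mathrm{tr}\,\Gamma_{f,\tau}\le\sum_{i\le q}\min(\lambda_i,\tau).
$$

If $\lambda_q\ge1$, take $k=q$ and $\tau=\lambda_q$. Then $1+C_1\tau\le(1+C_1)\tau$, and (13) gives $J\le\frac12\sum_{i\le q}\ln(C_3\lambda_i)$.

If $\lambda_q<1$, take $\tau=1$ and let $k<q$ be the number of eigenvalues that are at least $1$. Then

$$
J\le\frac12\sum_{i\le k}\ln\big(c_2e^{C_1}\lambda_i\big)+\frac12\sum_{k<i\le q}C_1\lambda_i .
$$

By convexity of the exponential,

$$
C_1t\le\ln(1+e^{C_1}t)\qquad(0\le t\le1). \tag{14}
$$

Applying (14) to the second sum finishes this case.

*The first inequality of claim 2.* Here $\mathrm{tr}\,\Gamma_{f,\tau}\le\tau P$. There are three cases.

- If $P\lambda_1<1$, take $k=0$ and $\tau=\lambda_1$. Then $J\le\frac12C_1P\lambda_1$, and (14) applies.
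- If $P\lambda_1\ge1$ and $m<q$, take $k=m$ and $\tau=\max(m/P,\lambda_{m+1})\le\lambda_m$. The choice of $m$ gives $m\le\tau P\le2m$. Hence $J\le\frac12\sum_{i\le m}\ln(c_2P\lambda_i/m)+C_1m$.
- If $P\lambda_1\ge1$ and $m=q$, take $k=q$ and $\tau=\lambda_q$. Then $1+C_1\tau P/q\le(1+C_1)\tau P/q$. Hence $J\le\frac12\sum_{i\le q}\ln(C_3P\lambda_i/q)$.

Each case gives the stated bound.

*The linear networks.* It suffices to show that, for all $w>0$ and $1\le m\le p$,

$$
I(x;w\Phi_m^Tx+n')\ge\frac12\sum_{i\le m}\ln(1+e^{-2\kappa}w^2\lambda_i). \tag{15}
$$

The remaining inequalities then hold with $C_4:=e^{2\kappa}C_3$.

Put $u_i:=wx_i$ and $F(t):=\ln(1+e^t)$, and define

$$
s_i:=2h(u_i\mid u_1,\dots,u_{i-1})-\ln(2\pi e),\qquad t_i:=\ln(e^{-2\kappa}w^2\lambda_i).
$$

By the chain rule, and because conditioning reduces entropy,

$$
h(u+n')\ge\sum_ih(u_i+n_i'\mid u_1,\dots,u_{i-1}).
$$

The scalar entropy power inequality and the convexity of $F$ then show that the left-hand side of (15) is at least $\frac12\sum_iF(s_i)$.

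By (F2), applied to $(u_1,\dots,u_j)$, every partial sum $\sum_{i\le j}(s_i-t_i)$ is nonnegative. The numbers $F'(t_i)$ are positive and nonincreasing. Convexity and summation by parts give

$$
\sum_iF(s_i)-\sum_iF(t_i)\ge\sum_iF'(t_i)(s_i-t_i)\ge0 .
$$

This proves (15). $\square$

In both parts, the comparison network is a pseudo-orthonormal PSA. It thus belongs to the class of matrices that the RUT learning equations preserve [12, Theorem 6].

### 6.2 A consequence for reconstruction

A linear autoencoder of width $m$ has optimal mean-square error $\sum_{i>m}\lambda_i$. Without a bound on the gain, a nonlinear autoencoder can do arbitrarily well with one hidden unit, by using a space-filling code. This is the reason for the stability conditions studied in [7]. For log-concave signals, Theorem 7 limits what a stable autoencoder can achieve.

**Corollary 8.** *Let $x$ have a log-concave density. Let $f$ be a network with $q$ outputs and $\mathrm{tr}\,\Gamma_f\le M^2q$, where $M\ge1$. Let $g:\mathbb R^q\to\mathbb R^p$ be $1$-Lipschitz. Then, for universal constants $c,C>0$,*

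$$
E\,|x-g(f(x))|^2\ge c\sum_{i>Cq\ln(2M)}\lambda_i .
$$

**Proof.** Let $D>0$ be any upper bound on the error. Put $\theta:=D/q$, $o:=f(x)+\sqrt\theta\,n$ and $D_i:=E(x_i-g_i(o))^2$, with coordinates taken in the eigenbasis. Since $g$ is $1$-Lipschitz, $\sum_iD_i\le2D+2q\theta=4D$.

Apply claim 2 of Theorem 7 to $f/\sqrt\theta$. Since $m\ln(1+a/m)$ increases with $m$ for $a>0$, we obtain

$$
I(x;o)\le\frac12\sum_{i\le q}\ln_+\frac{\lambda_i}\theta+\frac q2\ln(1+C_3M^2).
$$

For any set $N$ of indices, (F2) and the Gaussian bound on the entropy of the error give

$$
I(x;o)\ge\sum_{i\in N}\Big(\frac12\ln\frac{\lambda_i}{D_i}-\kappa\Big).
$$

We choose $N=N_1\cup N_2$, where

$$
N_1:=\{i\le q:\lambda_i\ge\theta\},\qquad N_2:=\{i>q:D_i\le e^{-2\kappa-2}\lambda_i\}.
$$

Each index of $N_2$ contributes at least $1$. Moreover, $\frac12\sum_{i\in N_1}\ln(D_i/\theta)\le\sum_iD_i/(2\theta)\le2q$. Comparing the two bounds on $I(x;o)$, we find

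$$
|N_2|\le q\Big(2+\kappa+\frac12\ln(1+C_3M^2)\Big).
$$

The indices larger than $q$ and outside $N_2$ give

$$
4D\ge e^{-2\kappa-2}\sum_{i>q+|N_2|}\lambda_i ,
$$

which proves the corollary. $\square$

Up to a universal factor in the error, such an autoencoder is therefore matched by a linear one that is $O(\ln 2M)$ times wider.

## 7 Complements and discussion

### 7.1 The role of the hypotheses

*An error proportional to $q$ is necessary.* Let $x$ have $p=Nq$ independent centered exponential coordinates of unit variance. Every linear network has $U(W)\le0$. Split the coordinates into $q$ blocks of size $N$. Let the $j$th output be $N^{-1/2}\sum e^{ax_i}$, summed over the $j$th block, with $0<a<1/2$. For $g(t)=e^{at}$ one computes

$$
\frac{\mathrm{Var}\,g(x_1)}{E\,g'(x_1)^2}=\frac1{(1-a)^2}.
$$

By the entropic central limit theorem [3], $U(f)/q\to-\ln(1-a)$ as $N\to\infty$. Letting $a$ approach $1/2$ shows that nonlinearity can gain almost one bit per output. In particular, any valid constant in (12) is at least $\ln2$.

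*Log-concavity cannot simply be omitted.* Let $x$ be uniform on $N$ separated horizontal strips of equal height that span the unit square. Let $f$ equal the horizontal coordinate plus $j$ on the $j$th strip, with a Lipschitz extension between the strips. Then $\Gamma_f=1$ and $h(f(x))=\ln N$, although $\lambda_1\le1$.

*Entropy cannot be replaced by a covariance determinant.* Example (2) shows this even for Gaussian signals. The replacement becomes legitimate when the output also has a log-concave density. In that case Theorem 6 and (F2) give

$$
\frac{\det\mathrm{Cov}(f(x))}{\det\Gamma_f}\le e^{2(C_2+\kappa)q}\,\lambda_\star ,
$$

a nonlinear form of the maximum-determinant lemma of [12].

### 7.2 Further remarks

- The two deep inputs are necessary for dimension-free constants. Claim 2 of Theorem 6 with $q=p$ is the slicing theorem. Claim 1 of Theorem 7 with $q=1$ and $L\to0$ bounds the variance of every $1$-Lipschitz function by $C_3\lambda_1$. By a theorem of E. Milman [20], that bound is equivalent to the KLS theorem.
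- The proofs of (F3) cited here are recent preprints. We use (F3) only in dimension $p$, and $C_2=O(C_P)$. With only Klartag's earlier bound $C_P=O(\ln(2p))$ [14], the same argument gives Theorem 6 with an error $O(q\ln(2p))$.
- The constants produced by the proofs are large, and we have not determined the best ones.
- The theorems concern the values of the criterion and the information retained by good networks. They make no claim about the convergence of gradient learning in a nonlinear architecture.

## 8 Conclusions

We have shown that, for log-concave signals, the principal subspace solves the nonlinear Shannon version of the relative uncertainty problem to within a universal constant per output. Any network that performs comparably must retain nearly all the information in the principal components, at the resolution of the first discarded eigenvalue. Under white Gaussian output noise, a pseudo-orthonormal PSA matches every nonlinear network after a universal increase in gain.

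These statements rest on one property of log-concave laws. Their covariance can be reduced to a constant multiple of any prescribed level, almost surely, at the Gaussian price plus a constant for each eigenvalue above that level.
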